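# The Functional Lifetime of Two-Tier Sensor Networks under Arbitrary In-Network Processing

Claude

*Autonomous unpublished manuscript*

***Abstract*— The *functional lifetime* of a sensor network counts the rounds of data collection that its batteries can support. If nodes only forward packets, it is the value of a linear program. This paper asks what it becomes when relays can overhear transmissions and process what they hear in any way.**

**The networks considered have two tiers. There are $n$ sensors, which are not phase synchronized. They can forward data at arbitrary costs, and are heard by $m$ relays through an arbitrary Gaussian channel matrix. The relays reach the collector over an arbitrary mesh of noiseless two-way links, whose costs to transmit and to receive lie within a factor $\chi$ of one another. Relays do not transmit to sensors, and time is not limited.**

**We show that one simple form of processing is nearly optimal in every such network: relays quantize weighted sums of their samples and add them on the way to the collector. Together with routing, this comes within a factor $O(\chi\log^5(n+m))$ of the best lifetime over all coding strategies, interactive or not, for all gains, batteries and quantities of data. Cut-set bounds cannot give this result. The proof instead converts the dual of a linear program into an information-theoretic converse.**

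## I. Introduction

Consider a field of sensors which report to a collector through a mesh of battery-powered relays. A transmission that is too weak for any one relay to decode may still be heard faintly by many. If these relays pool their samples, the sensor saves energy, but the relays spend energy on carrying samples that are mostly noise. They can reduce this cost by processing the samples on the way. They might add them, decode parts of them, hash them, or question one another about them.

Giridhar and Kumar [1] defined the *functional lifetime* as the number of times a collection task can be completed before a battery is exhausted. When information is only forwarded, it is given by a flow linear program [2], which they analyzed by duality for regular networks. They name the exclusion of in-network processing as a major limitation of their model. Removing it raises the following questions:

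- Which kinds of processing are worth their energy?
- Is the lifetime still described by a linear program?
- Does the dual of that program say anything about arbitrary codes?

Cooperative transmission is known to prolong lifetime [3], [4], but those results concern particular schemes. In information theory, relays which pool their observations were studied in [5], and later as the uplink of a cloud radio access network. Capacity results are available when the relays are barred from using the codebooks [6]. Linear processing in a multihop backhaul was proposed in [7].

For unrestricted relays, the general guarantees compare a scheme with the cut-set bound. Additive guarantees [8], [9] lose a fixed amount in every slot, and so say nothing when the number of slots is unlimited. The multiplicative guarantee of [9] loses a factor $2d(d+1)$ in a network of maximum degree $d$. Niesen and Diggavi [10] obtain a factor $O(\log^4 m)$ for the diamond network, which has one source and one layer of relays, and in which the cut-set bound is nearly tight. Bounds below the cut-set bound appear in [11]–[13], mainly for a single relay. We know of no earlier polylogarithmic guarantee for arbitrary gains and many sources, even when every relay is wired directly to the collector.

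The contributions of this paper, for the two-tier model of Section II, are as follows:

1) We add one family of columns to the linear program of [1]. Each describes the computation of weighted sums of relay samples along a tree.
2) We prove that no strategy exceeds the value of this program by more than a factor $O(\chi\log^5(n+m))$, where $\chi$ is the spread of the costs on mesh links. The factor does not depend on the gains, the topology, the batteries or the data.
3) The proof rests on an information inequality for interactive relays arranged in nested clusters (Lemma 2), and on a decomposition theorem for matrices (Lemma 5).
4) On a planar grid of $m$ relays we find the lifetime to be $m^{3/4}$, up to a logarithmic factor. There, routing gives at most $1$, and the cut-set bound is of order $m$.

Several tools are borrowed. Liu and Özgür [12] applied Borell's reverse hypercontractivity [14] to one relay and a less noisy auxiliary receiver. Lemma 2 extends that step to a hierarchy of interacting relays. It uses the product structure of transcripts, which is familiar from communication complexity and distributed estimation [15]. The clusters come from the tree embedding of [16]; such embeddings were used for communication lower bounds in [17]. The truncation in Lemma 5 is modeled on the hierarchical singular value decomposition [18].

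Section II gives the model, the linear program and the main theorem. Section III proves the information inequality, and Section IV proves the theorem. Section V gives some consequences. Two technical lemmas are in the Appendix.

## II. Model, Assumptions and the Linear Program

There are $n\ge1$ sensors, $m\ge1$ relays, and a collector labeled $0$. Each node $i\ne0$ has energy $E_i>0$; the energy of the collector is not counted. Sensor $i$ has $b_i\ge0$ nats to deliver in each round, and not all the $b_i$ are zero. For a relay, $b_i=0$. Logarithms are natural unless marked otherwise. The operator, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Put

$$h=\lceil\log_2(n+m)\rceil,\qquad q=6h.$$

Nodes communicate in three ways.

*Hops.* As in [1], a noiseless message of $\lambda$ nats from $i$ to $j$ costs $\lambda f_{ij}$ at $i$ and $\lambda f_R$ at $j$, where $f_R>0$. A sensor may hop to any node, at an arbitrary cost $f_{ij}\in(0,\infty]$. A relay may hop only along the edges of the *mesh*, which is a connected undirected graph on the relays and the collector. Let $\chi$ be the ratio of the largest to the smallest number among $f_R$ and the costs $f_{jk}\in(0,\infty)$ of the hops made by relays. For identical radios of fixed power, $\chi$ is a constant.

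*Radio slots.* In slot $t$, each sensor $i$ sends a symbol $X_i(t)\in\mathbb C$ at cost $|X_i(t)|^2$, and each relay $j$ observes

$$Y_j(t)=\sum_i H_{ji}\,\theta_i(t)X_i(t)+Z_j(t).$$

The matrix $H$ is fixed, known and arbitrary. The $Z_j(t)$ are independent standard complex Gaussians. The phases $\theta_i(t)$ are independent and uniform on the unit circle, and are revealed to all nodes after the symbols of slot $t$ have been chosen. They model the lack of synchronization between sensors.

*Feedback.* The collector may broadcast to all nodes at no cost.

We assume that every sensor can reach the collector by some sequence of hops and nonzero gains.

A *strategy* is a finite schedule of such events. Their order and the message alphabets are fixed in advance. Each message or symbol is an arbitrary function of everything its sender has seen. A number $K$ is *achievable* if, as $N\to\infty$, there are strategies which spend expected energy at most $NE_i$ at each node $i$, and deliver independent uniform data $M_i$ of at least $NKb_i$ nats with vanishing probability of error. The functional lifetime $L^*$ is the supremum of the achievable $K$. As in [1], the length of the schedule is not limited.

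We now describe the processing that will turn out to suffice. A *plan* consists of the following.

- A tree with at most $4^h$ edges, rooted at the collector. Its leaves are distinct relays, forming a set $J$, and its other vertices are located at relays. Each edge is assigned a mesh path between the locations of its ends.
- A matrix $W$ with orthonormal columns, whose rows are indexed by $J$.
- Powers $P=\mathrm{diag}(P_i)$ with $\|H_JP^{1/2}\|_F^2\le4^h$, where $H_J$ consists of the rows $J$ of $H$.
- Rates $R_i\ge0$ such that, for every set $S$ of sensors,

$$\sum_{i\in S}R_i\le\log\det\Big(I+\tfrac12P_S^{1/2}H_{J,S}^*WW^*H_{J,S}P_S^{1/2}\Big).\tag{1}$$

A plan delivers $W^*Y_J$ to the collector. If $T$ is the set of leaves below a tree edge, that edge carries the partial sum $W_T^*Y_T$, where $W_T$ consists of the rows $T$ of $W$. This vector lies in a space of dimension $\operatorname{rank}W_T$. In each slot, the plan is charged $P_i$ at sensor $i$, together with the cost of sending $q\operatorname{rank}W_T$ nats along the path of each edge.

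Let $R_i^a$ and $E_i^a$ be the rate and the energy per slot of node $i$ in plan $a$, with $R_i^a=0$ for relays. Consider the linear program

$$\text{Sup } K\tag{2}$$

subject to, for each $i\neq0$:

$$\sum_j\lambda_{ij}f_{ij}+\sum_j\lambda_{ji}f_R+\sum_a\tau_aE_i^a\le E_i,$$

$$\sum_j\lambda_{ij}-\sum_j\lambda_{ji}+\sum_a\tau_aR_i^a\ge Kb_i.$$

Here $\lambda_{ij}\ge0$ is the flow on a permitted hop with $i\ne0$, and $\tau_a\ge0$ is the number of slots given to plan $a$. Only finitely many $\tau_a$ are nonzero. Denote the value by $L_{\rm lin}$. With all $\tau_a=0$, this is the program of [1].

*Lemma 1:* $L^*\ge L_{\rm lin}$.

**Proof.** By path decomposition, a feasible flow takes each piece of data either to the collector, or to a sensor which sends it in a plan. It is thus enough to realize each plan over a long block.

Let the sensors use independent Gaussian random codebooks with powers $P_i$. A leaf $j$ forms $W_j^*Y_j$, and every other vertex adds the vectors reported by its children. At a vertex with leaf set $T$, the result lies in the range of $W_T^*$. The vertex expands it in an orthonormal basis of that range, and applies to each real coordinate a subtractively dithered uniform quantizer of step $\Delta$, where $\Delta^2=6\cdot4^{-h}$.

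The quantization errors are uniform, and are independent of each other and of the symbols, phases and channel noise [19]. Each edge adds an error of covariance at most $4^{-h}I$. The collector therefore obtains $W^*H_J\,\mathrm{diag}(\theta)X$ plus independent noise of covariance at most $2I$. For Gaussian inputs, Gaussian noise is the worst noise of a given covariance. The multiple access coding theorem thus gives the rates (1).

Each real coordinate has second moment at most $4^h+2$. Its quantizer index then has second moment $v\le2(4^h+2)/\Delta^2+2$, so that $v+\frac1{12}\le16^h$. An integer variable with second moment $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$. Hence a complex coordinate has entropy at most $\log(2\pi e\,16^h)<q$. Under random coding the indices are i.i.d. over the slots, so $q$ nats per coordinate convey them with vanishing probability of error. Finally, fix a good realization of the codebooks and dithers. □

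The main result is that this lower bound is nearly tight.

*Theorem 1:* There is an absolute constant $C$ such that, for every network of the model above,

$$L_{\rm lin}\le L^*\le C\chi h^5L_{\rm lin}.$$

The same holds for the static channel $\theta_i(t)\equiv1$, provided there are no hops between sensors and no feedback to sensors.

## III. An Information Bound for Nested Clusters

Fix a strategy, and let $e_i=\sum_t\mathbb E|X_i(t)|^2$. Fix a set $S$ of sensors and a set $J$ of relays, and put

$$A=H_{J,S}\,\mathrm{diag}(\sqrt{e_i}).$$

The *source side* consists of $S$ and the relays outside $J$. Let $\lambda_{\rm in}$ be the total size of the messages sent from the source side to the other nodes. For $T\subseteq J$, let $\lambda_T$ be the total size of the messages sent from $T$ to nodes outside $T$.

*Lemma 2:* Let $\mathcal P_1,\dots,\mathcal P_s$ be partitions of $J$, each refining the next. Parts at different levels are regarded as distinct. Suppose that

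$$A=V+\sum_{\ell=1}^s\sum_{T\in\mathcal P_\ell}B_TG,$$

where $B_T$ vanishes outside the rows $T$, and $\rho_T:=(s+1)\|B_T\|^2\le\frac12$. Then the collector's estimate $\hat M$ of the data satisfies

$$I(M_S;\hat M\mid M_{S^c})\le\lambda_{\rm in}+(s+1)\big(\|V\|_F^2+\|G\|_F^2\big)+2\sum_{\ell}\sum_{T\in\mathcal P_\ell}\rho_T\lambda_T.\tag{3}$$

The choice $V=A$ gives a cut-set bound, up to the factor $s+1$. The gain comes from the other terms. The matrix $G$ is paid for only once, however many clusters share it, and the traffic leaving a cluster is discounted by $\rho_T$.

**Proof.** *Step 1: splitting the noise.* For $i\in S$ let $u_i(t)=\theta_i(t)X_i(t)/\sqrt{e_i}$, with $u_i=0$ if $e_i=0$. The phases make distinct coordinates uncorrelated, so

$$\sum_t\mathbb E\,u(t)u(t)^*\preceq I.\tag{4}$$

In the static case the sensors' inputs are independent. There, (4) holds after subtracting their means, which are known to everyone.

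Put $x=Gu$, and let $\tilde B_T$ be $\sqrt{s+1}$ times the rows $T$ of $B_T$. Matrices act slot by slot. Apart from the contribution of the sensors outside $S$, the observations at $J$ can be generated as $v+(s+1)^{-1/2}\sum_{\ell=1}^s o_\ell$, where

$$v=Vu+(s+1)^{-1/2}z_0,\qquad o_{\ell,T}=\tilde B_Tx+z_{\ell,T}\quad(T\in\mathcal P_\ell),$$

and $z_0,\dots,z_s$ are independent standard Gaussian arrays.

*Step 2: the record.* Let the record $\Xi$ consist of $M_{S^c}$, the phases, $v$, all messages leaving the source side, and all messages leaving $J$. Let $\omega$ consist of $M_S$ and the noise at the relays outside $J$. The actions of the collector and of the sensors outside $S$ are functions of the past record. Those of the source side, and hence $x$, are functions of $\omega$ and the record so far. It suffices to bound $I(\omega;\Xi)$.

Let $\Xi_\ell$ be $\Xi$ together with all messages between different parts of $\mathcal P_\ell$. Put $\mathcal P_{s+1}=\{J\}$, so that $\Xi_{s+1}=\Xi$.

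We take densities with respect to the following product measure. The data $M_{S^c}$ and the phases have their true laws, $v$ is pure noise, the messages of the source side are uniform, and the messages sent by $J$ carry counting measure. Given $\omega$ and $z_1,\dots,z_s$, the density of $\Xi_\ell$ is then

$$f(\omega,\Xi)\prod_{T\in\mathcal P_\ell}\mathbf 1_T.$$

Here $f$ is the product of the likelihood ratios of $v$ and of the source side's messages. The factor $\mathbf 1_T$ indicates that the relays in $T$, when handed the inputs determined by $\Xi_\ell$, send the messages listed in $\Xi_\ell$. It depends on $z_1,\dots,z_s$ only through the rows $T$. By (4),

$$\mathbb E\log f\le\lambda_{\rm in}+(s+1)\|V\|_F^2.\tag{5}$$

*Step 3: simulated noise.* Let $z'_1,\dots,z'_s$ be standard Gaussian arrays of the same shape as $x$, independent of everything else. For $T\in\mathcal P_k$, *simulating* $z_{k,T}$ means replacing it by

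$$\tilde B_Tz'_k+(I-\tilde B_T\tilde B_T^*)^{1/2}z''_{k,T},$$

where $z''_{k,T}$ is a fresh standard Gaussian array.

For $k\le\ell$, let $F_{k,\ell}$ be the average of $\prod_{T\in\mathcal P_\ell}\mathbf 1_T$ over $z_1,\dots,z_k$. Let $F'_{k,\ell}$ be the corresponding average when these $k$ arrays are simulated and $z'$ is held fixed. Define

$$\delta_{k,\ell}=\mathbb E\log\frac{F_{k,\ell}}{F'_{k,\ell}},$$

where the expectation is over the actual run and $z'$. Clearly $\delta_{0,1}=0$.

Summing $F_{\ell,\ell}$ or $F'_{\ell,\ell}$ over the messages that belong to $\Xi_\ell$ but not to $\Xi_{\ell+1}$ gives $F_{\ell,\ell+1}$ or $F'_{\ell,\ell+1}$. The log-sum inequality therefore yields

$$\delta_{\ell,\ell+1}\le\delta_{\ell,\ell}.\tag{6}$$

*Step 4: one level.* Fix $\omega$, $\Xi_\ell$, the $z_k$ with $k>\ell$, and the $z'_k$ with $k<\ell$. Since the partitions are nested, the noises of the levels below $\ell$ are independent across the parts of $\mathcal P_\ell$, whether simulated or not. Hence

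$$F_{\ell-1,\ell}=\prod_T\psi_T(z_{\ell,T}),\qquad F'_{\ell-1,\ell}=\prod_T\varphi_T(z_{\ell,T}),$$

with $0\le\psi_T,\varphi_T\le1$. Let $\gamma$ be the standard Gaussian law, let $\bar\psi_T=\int\psi_T\,d\gamma$, and let $\bar\varphi_T(z'_\ell)$ be the average of $\varphi_T$ under simulated noise. Then $F_{\ell,\ell}=\prod_T\bar\psi_T$ and $F'_{\ell,\ell}=\prod_T\bar\varphi_T$.

The conditional law of $z_{\ell,T}$ in the actual run is $\mu_T=\psi_T\gamma/\bar\psi_T$, and

$$D(\mu_T\|\gamma)=\int\log\psi_T\,d\mu_T-\log\bar\psi_T\le-\log\bar\psi_T.$$

Lemma 4 in the Appendix now gives

$$\log\bar\psi_T-\mathbb E_{z'_\ell}\log\bar\varphi_T\le\int\log\frac{\psi_T}{\varphi_T}\,d\mu_T+\frac{\rho_T}{1-\rho_T}\log\frac1{\bar\psi_T}.$$

Replacing the messages that leave $T$ by uniform symbols defines another law for $\Xi_\ell$, given $\omega$ and $(z_k)_{k>\ell}$. Its likelihood ratio to the actual law is $e^{-\lambda_T}/\bar\psi_T$. This ratio has expectation at most $1$, so $\mathbb E\log(1/\bar\psi_T)\le\lambda_T$ by Jensen's inequality. Summing over $T$ and taking expectations,

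$$\delta_{\ell,\ell}\le\delta_{\ell-1,\ell}+2\sum_{T\in\mathcal P_\ell}\rho_T\lambda_T.\tag{7}$$

*Step 5: conclusion.* By (6) and (7), $\delta_{s,s+1}$ is at most the last term of (3). Let $x'_\ell=x+z'_\ell$. Given $\omega$, the pair $(\Xi,x')$ has density

$$f\,F_{s,s+1}\prod_\ell\gamma(x'_\ell-x),$$

where $\gamma$ also denotes the Gaussian density.

A simulated $o_{\ell,T}$ equals $\tilde B_Tx'_\ell$ plus fresh noise, so $F'_{s,s+1}$ is a function of $(\Xi,x')$ alone. Thus $F'_{s,s+1}\prod_\ell\gamma(x'_\ell)$ is a probability density that does not involve $\omega$. It describes the run in which $x'$ and $v$ are pure noise, the source side sends uniform symbols, and $J$ acts on simulated observations. Mutual information is at most the expected log-likelihood ratio against any such density. Therefore

$$I(\omega;\Xi,x')\le\mathbb E\log f+s\,\mathbb E\|x\|^2+\delta_{s,s+1}.$$

By (4), $\mathbb E\|x\|^2\le\|G\|_F^2$. Together with (5), this proves (3). □

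## IV. Functional Lifetime of Two-Tier Networks

We now prove the upper bound in Theorem 1. Duality supplies prices at which no plan makes a profit. We show that this forces the channel matrix to have a decomposition for which the right side of (3) is small.

### A. The Dual Prices

The *price* of a hop or a plan, for given weights $w_i$, is the weighted sum of the energies it uses per nat or per slot. Put $w_0=y_0=0$.

*Lemma 3:* For every $K'>L_{\rm lin}$ there are $w_i>0$ and $y_i\ge0$, for $i\neq0$, such that $w\cdot E<K'\,y\cdot b$ and

$$y_i-y_j\le w_if_{ij}+w_jf_R\quad\text{for every hop of (2)},\tag{8}$$

$$y\cdot R^a\le w\cdot E^a\quad\text{for every plan }a.\tag{9}$$

**Proof.** The energy vectors with which (2) can deliver $b$ form a convex set that is closed under increasing the coordinates. Since $E>0$ and $K'>L_{\rm lin}$, the point $E/K'$ lies outside its closure.

For a real vector $\beta$, let $\Phi_w(\beta)$ be the infimum of the total price of the $(\lambda,\tau)$ which satisfy the flow constraints of (2) with $\beta$ in place of $Kb$. Separation gives $w\ge0$ with $w\cdot E<K'\Phi_w(b)$. This remains true when $w$ is increased slightly, so we may take $w>0$.

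The function $\Phi_w$ is sublinear and nondecreasing. It is finite because every node can reach the collector. It therefore has a subgradient $y\ge0$ at $b$, with $y\cdot b=\Phi_w(b)$ and $y\cdot\beta\le\Phi_w(\beta)$ for all $\beta$. Taking $\beta$ to be the flow column of one hop or one plan gives (8) and (9). □

Fix such $w$ and $y$, and any strategy with budgets $NE_i$. The total price of the energy it spends is at most $\Omega:=N\,w\cdot E$.

Let $f_{\min}$ be the smallest of the costs in the definition of $\chi$. Give the mesh edge $\{j,k\}$ the length $f_{\min}(w_j+w_k)$, and let $d$ be the shortest path metric. In either direction, the price of a mesh hop is at least its length and at most $\chi$ times its length.

We use the following theorem of Fakcharoenphol, Rao and Talwar [16]. Every metric on $m+1$ points admits a random nested sequence of partitions $(\mathcal P_\ell)_{\ell\in\mathbb Z}$, in which the parts of $\mathcal P_\ell$ have diameter at most $2^\ell$, such that for all $j,k$,

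$$\mathbb E\sum_\ell2^\ell\,\mathbf 1\{\mathcal P_\ell\text{ separates }j\text{ and }k\}\le O(\log(m+1))\,d(j,k).$$

Let $\Lambda_\ell$ be the total size of the messages that relays send between different parts of $\mathcal P_\ell$. By averaging, we can fix a sequence of partitions with

$$\sum_\ell2^\ell\Lambda_\ell\le O(h)\,\Omega.\tag{10}$$

### B. The Clusters at One Threshold

Put $\varepsilon=1/(600(h+1))$. For a threshold $\eta>0$, let $\ell(\eta)$ be the largest integer with $\chi q2^{\ell(\eta)}\le\varepsilon\eta$. Let $S$ be the set of sensors with $y_i\ge\eta$. Let $J$ be the set of relays in the collector's part of $\mathcal P_{\ell(\eta)}$.

A *cluster* is a part $T\subseteq J$ of one of the $h$ partitions $\mathcal P_\ell$ with $\ell(\eta)-h\le\ell<\ell(\eta)$. In particular, it does not contain the collector. A cluster of level $\ell$ has weight

$$\alpha_T=\chi q2^{\ell+1}/\eta.$$

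Then $\alpha_T\le\varepsilon$, and $\sum_{T\ni j}\alpha_T\le2\varepsilon$ for every $j$. For a subspace $\mathcal W\subseteq\mathbb C^J$, let $\mathcal W_T$ be its coordinate projection on $T$, let $\Pi_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$, and define

$$c(\mathcal W)=\sum_T\alpha_T\dim\mathcal W_T.$$

Note that $c(\mathcal W+\mathcal W')\le c(\mathcal W)+c(\mathcal W')$.

The clusters form a tree. Locate each cluster at one of its members. Attach each relay of $J$, as a leaf, to its part at the lowest level, and attach each cluster to its part at the next level. Parts containing the collector are identified with the root. Use shortest paths for all edges.

This tree has at most $(h+1)m\le4^h$ edges. Suppose the columns of $W$ span $\mathcal W$. The leaf edges have total price at most $m\chi q2^{\ell(\eta)-h}\le\varepsilon\eta$ per slot, so the mesh traffic of the plan has price at most

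$$\eta\,\big(c(\mathcal W)+\varepsilon\big).\tag{11}$$

We first bound the individual gains. Take $i\in S$ and $j\in J$ with $H_{ji}\ne0$. Consider the plan in which $i$ alone transmits, with power $2/|H_{ji}|^2$, and $j$ alone listens. Its rate is $\log2$, and its price is at most $2w_i/|H_{ji}|^2+\varepsilon\eta$. By (9),

$$|H_{ji}|^2\le4w_i/y_i.\tag{12}$$

Divide $S$ into $S'=\{i\in S:y_i\le2^h\eta\}$ and the remainder $S''$. Divide the columns of $A$ accordingly into $A'$ and $A''$. Put

$$D=\frac1\eta\sum_{i\in S'}w_ie_i,\qquad D''=4m\sum_{i\in S''}\frac{w_ie_i}{y_i}.$$

By (12), $\|A'\|_F^2\le4mD$ and $\|A''\|_F^2\le D''$.

### C. Decomposing the Channel

We claim that $A'=V+\sum_TB_TG$, where $B_T$ vanishes outside the rows of the cluster $T$, and

$$\|V\|_F^2\le12(h+1)D,\qquad\|G\|_F^2\le48(h+1)^3D,\qquad\|B_T\|^2\le288\,\alpha_T.\tag{13}$$

This is trivial if $D=0$ or $J$ is empty. Otherwise, for $0\le k\le h$, put

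$$\tau_k=16D\,2^{-k},\qquad\Gamma(\mathcal W)=A'^*\Pi_{\mathcal W}A',\qquad\Psi_k(\mathcal W)=\log\det\big(I+\Gamma(\mathcal W)/\tau_k\big).$$

Consider the plan on our tree in which the sensors of $S'$ use the powers $2e_i/\tau_k$, the others are silent, and $W$ spans $\mathcal W$. These powers are permitted, since $2\|A'\|_F^2/\tau_k\le m2^h/2\le4^h$. The constraints (1) define a polymatroid, so they allow rates with sum $\Psi_k(\mathcal W)$. Since $y_i\ge\eta$ on $S'$, (9) and (11) give

$$\Psi_k(\mathcal W)\le2D/\tau_k+c(\mathcal W)+\varepsilon\le3D/\tau_k+c(\mathcal W).\tag{14}$$

Choose $\mathcal W_k$ to maximize $\Psi_k-2c$. A maximizer exists because the subspaces form a compact set and $c$ is lower semicontinuous. Comparison with the zero subspace gives $c(\mathcal W_k)\le\Psi_k(\mathcal W_k)/2$. Hence, by (14),

$$\Psi_k(\mathcal W_k)\le6D/\tau_k.$$

Write $\Pi_k=\Pi_{\mathcal W_k}$ and $\Gamma_k=\Gamma(\mathcal W_k)$. Call an eigenvalue of $\Gamma_k$ *large* if it is at least $\tau_k$. Since $\min(1,t)\le2\log(1+t)$ for $t\geq0$, there are at most $12D/\tau_k$ large eigenvalues, and the other eigenvalues sum to at most $12D$. In particular, $\Gamma_0$ has no large eigenvalue.

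Let $\mathcal N_k$ be the span of the eigenvectors belonging to large eigenvalues of $\Gamma_0,\dots,\Gamma_k$, and let $\mathcal N_{h+1}=\mathbb C^{S'}$. Let $Q_k$ project onto the orthogonal complement of $\mathcal N_k$ in $\mathcal N_{k+1}$. The $Q_k$ are mutually orthogonal and sum to $I$. Moreover,

$$\tau_k\operatorname{rank}Q_k\le24D,\qquad\|\Pi_kA'Q_k\|_F^2\le12D,\qquad(\tau_kI+\Gamma_k)^{-1}\succeq\frac{Q_k}{2\tau_k}.\tag{15}$$

The first bound follows from $\operatorname{rank}Q_k\le12D/\tau_{k+1}$ when $k<h$, and from $n\le2^h$ when $k=h$. The other two hold because the range of $Q_k$ is orthogonal to the eigenvectors of $\Gamma_k$ with large eigenvalues.

We now use the optimality of $\mathcal W_k$ a second time. Put $\bar A_k=(I-\Pi_k)A'$. For any subspace $\mathcal W$ and vector $v$,

$$\|\Pi_{\mathcal W_k+\mathcal W}A'v\|^2=\|\Pi_kA'v\|^2+\|\Pi_{\mathcal W_k+\mathcal W}\bar A_kv\|^2\ge\|\Pi_kA'v\|^2+\|\Pi_{\mathcal W}\bar A_kv\|^2.$$

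Thus $\Gamma(\mathcal W_k+\mathcal W)\succeq\Gamma_k+\bar A_k^*\Pi_{\mathcal W}\bar A_k$. With $A_k:=\bar A_kQ_k/\sqrt{2\tau_k}$, we obtain

$$\begin{aligned}2c(\mathcal W)&\ge\Psi_k(\mathcal W_k+\mathcal W)-\Psi_k(\mathcal W_k)\\&\ge\log\det\big(I+\Pi_{\mathcal W}\bar A_k(\tau_kI+\Gamma_k)^{-1}\bar A_k^*\Pi_{\mathcal W}\big)\\&\ge\log\det\big(I+\Pi_{\mathcal W}A_kA_k^*\Pi_{\mathcal W}\big).\end{aligned}$$

So, for every $\mathcal W$, the singular values $\sigma$ of $\Pi_{\mathcal W}A_k$ satisfy $\sum\min(1,\sigma^2)\le4c(\mathcal W)$.

Lemma 5 in the Appendix applies with the weights $4\alpha_T$, because $8\varepsilon\le1/(2h)$. It gives $A_k=\sum_TU_{k,T}$, where $U_{k,T}$ vanishes outside the rows $T$ and $\|U_{k,T}\|^2\le288(h+1)\alpha_T$. Define

$$V=\sum_k\Pi_kA'Q_k,\qquad G=(h+1)\sum_k\sqrt{2\tau_k}\,Q_k,\qquad B_T=\frac1{h+1}\sum_kU_{k,T}Q_k.$$

Then $\sum_TB_TG=\sum_k\bar A_kQ_k=A'-V$. The first two bounds in (13) follow from (15). The third follows from $\|\sum_kU_{k,T}Q_k\|^2\le\sum_k\|U_{k,T}\|^2$. This proves the claim.

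### D. Upper Bound on Lifetime

**Proof of Theorem 1.** Let $K$ be achievable, and let the strategy fixed above deliver the corresponding data with error probability $P_e$.

Apply Lemma 2 with $s=h$ to the restrictions to $J$ of our $h$ partitions. Put $B_T=0$ on the parts that contained the collector. Append the columns $A''$ to $V$, and zero columns to $G$. By (13), $\rho_T\le288(h+1)\varepsilon\le\frac12$. Fano's inequality and (3) now give

$$(1-P_e)NK\sum_{i\in S}b_i-\log2\le\lambda_{\rm in}+O(h^4)D+O(h)D''+O(h)\sum_T\alpha_T\lambda_T.\tag{16}$$

Integrate (16) over $0<\eta\le\max_iy_i$. The left side gives $(1-P_e)NK\,y\cdot b-(\log2)\max_iy_i$. On the right side there are five contributions.

1) *Hops from sensors in $\lambda_{\rm in}$.* A hop from a sensor $i$ to a node $j$ is counted only if $y_j<\eta\le y_i$. When $j\in J$, this is because (8) gives $y_j\le\chi d(j,0)<\eta$. By (8), these hops contribute at most $\Omega$.

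2) *Hops from relays in $\lambda_{\rm in}$.* These have total size at most $\Lambda_{\ell(\eta)}$. The set of $\eta$ with $\ell(\eta)=\ell$ has length $\chi q2^\ell/\varepsilon$. By (10), the contribution is $O(\chi h^3)\Omega$.

3) *The term $D$.* Sensor $i$ is in $S'$ only for $2^{-h}y_i\le\eta\le y_i$. Hence $\int D\,d\eta\le h\Omega$, and the contribution is $O(h^5)\Omega$.

4) *The term $D''$.* Sensor $i$ is in $S''$ only for $\eta<2^{-h}y_i$. Hence $\int D''d\eta\le4\Omega$, and the contribution is $O(h)\Omega$.

5) *The clusters.* Level $\ell$ adds at most $\chi q2^{\ell+1}\Lambda_\ell/\eta$ to $\sum_T\alpha_T\lambda_T$. It does so only for $\eta$ in an interval whose endpoints have ratio $2^h$. By (10), the integral is $O(\chi h^3)\Omega$, and the contribution is $O(\chi h^4)\Omega$.

The vectors $w$ and $y$ do not depend on $N$. Dividing by $N$ and letting $N\to\infty$, we get

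$$K\,y\cdot b\le C\chi h^5\,w\cdot E<C\chi h^5K'\,y\cdot b.$$

Since $y\cdot b>0$ and $K'>L_{\rm lin}$ was arbitrary, $K\le C\chi h^5L_{\rm lin}$. Lemma 1 gives the other inequality. □

## V. Scaling Implications

A plan makes no use of the sensors' codebooks at the relays, and needs no adaptation to earlier slots. By Theorem 1, all the other options in our model, taken together, are worth at most a factor $O(\chi h^5)$. These include partial decoding, structured codes, network coding in the mesh, and interaction among the relays.

As a special case, let the channel be static, let the sensors have neither hops nor feedback, and let the mesh be a star with unit costs. This is the uplink cloud radio access network with unlimited bandwidth, in which $E_j$ is the fronthaul capacity of relay $j$. Since $b$ is arbitrary, relays that are ignorant of the codebooks achieve its whole capacity region to within a factor $O(\log^5(n+m))$, for every channel matrix.

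The next result shows that the additions along the tree are needed, and that Theorem 1 cannot be obtained from cut-sets.

*Theorem 2:* Place $m=k^4$ relays, $k\ge2$, on a $k^2\times k^2$ grid. Link nearest neighbors, and link the bottom row to the collector. Let $f_R$ and all mesh costs be $1$, and let each relay have energy $k^2$. A single sensor, with unit energy, unit data and no hops, has gain $1$ to every relay. Then

$$\frac{\log2}{2q}\,m^{3/4}\le L_{\rm lin}\le L^*\le6m^{3/4}.$$

Plans in which every leaf is attached directly to the root give at most $m^{1/2}$, while the cut-set bound is at least $m/2$.

**Proof.** Divide the grid into $k$ strips of $k$ columns. For each strip, use a plan that adds its $k^3$ samples with equal weights, along a path that visits the whole strip and ends in the bottom row. With power $2/k^3$ the rate is $\log2$. Each relay spends at most $2q$ per slot, so each strip can run for $k^2/(2q)$ slots. The sensor spends $1/q$ in all. This gives the lower bound.

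For the upper bound, apply Lemma 2 to the set of all relays, with $s=1$ and the partition into singletons. Take $V=0$ and $G=\sqrt{Nk^3}$. Then $\rho_T\le2/k^3\le\frac12$ and $\sum_T\lambda_T\le Nk^6$, so the right side of (3) is at most $6Nk^3$.

Next, consider a plan with power $P_a$ and $r_a$ leaves of nonzero weight, all attached to the root. Its rate is at most $\log(1+r_aP_a/2)\le\sqrt{r_aP_a}$. The battery of the sensor gives $\sum_a\tau_aP_a\le1$, and the batteries of the bottom row give $\sum_a\tau_ar_a\le k^4$. By the Cauchy–Schwarz inequality, such plans deliver at most $k^2$.

Finally, with unlimited time, a cut that places the relays $J$ with the collector has value $|J|$ plus the mesh traffic entering $J\cup\{0\}$. The batteries permit traffic $k^2/2$ on every downward link. Each column then either lies in $J$, or has such a link entering $J\cup\{0\}$. Every cut thus has value at least $k^4/2$. □

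If the gains in this example are used only as point-to-point links, as in the model of [1], each nat costs the sensor one unit of energy. The lifetime is then at most $1$, however many relays there are.

## VI. Conclusions and Future Work

For two-tier networks whose mesh links have comparable costs, the linear programming description of functional lifetime survives arbitrary in-network processing, up to a polylogarithmic factor. The program needs only one new operation, the weighted addition of samples. Its dual prices then bound every code.

Some gaps remain. We have not optimized the power of the logarithm, and do not know whether a constant factor is possible. The program (2) has infinitely many columns, and we give no efficient algorithm for it. Delay and throughput have been ignored throughout.

The proof also depends on the structure of the model. Comparable costs in the two directions of a mesh link are what make the dual prices a metric. The absence of synchronization, or of communication between sensors, excludes coherent beamforming. The separation of the tiers ensures that overheard samples travel only over the mesh until they reach the collector. It would be worth finding out whether linear combining remains nearly optimal when every node can both overhear and be overheard.

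## APPENDIX

*Lemma 4:* Let $\|B\|^2\le\rho<1$, and let $z',z''$ be independent standard Gaussian vectors. For a measurable $\varphi$ with values in $[0,1]$, put

$$\bar\varphi(z')=\mathbb E_{z''}\,\varphi\big(Bz'+(I-BB^*)^{1/2}z''\big).$$

Then, for every probability law $\mu$,

$$\mathbb E\log\bar\varphi(z')\ge\int\log\varphi\,d\mu-\frac{D(\mu\|\gamma)}{1-\rho}.$$

**Proof.** Put $\varphi_\rho(z)=\mathbb E\,\varphi(\sqrt\rho\,z+\sqrt{1-\rho}\,z'')$. Borell's inequality ([14]; see also [12, Lemma 2]) states that, in every dimension,

$$\int\log\varphi_\rho\,d\gamma\ge\frac1{1-\rho}\log\int\varphi^{1-\rho}\,d\gamma.$$

For $\rho>0$, let $\zeta$ be a fresh standard Gaussian vector, and put $z=\rho^{-1/2}Bz'+(I-BB^*/\rho)^{1/2}\zeta$. Then $z$ is standard Gaussian, and $\bar\varphi(z')=\mathbb E[\varphi_\rho(z)\mid z']$. By Jensen's inequality, $\mathbb E\log\bar\varphi\ge\int\log\varphi_\rho\,d\gamma$. For $\rho=0$ this is an equality.

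Finally, the variational formula for relative entropy gives

$$\log\int\varphi^{1-\rho}d\gamma\ge(1-\rho)\int\log\varphi\,d\mu-D(\mu\|\gamma).$$

Combining the three inequalities proves the lemma. □

*Lemma 5:* Let $A$ be a matrix with at most $2^h$ rows, where $h\ge1$. Consider a finite family of sets $T$ of rows, any two of which are nested or disjoint; repetitions are allowed. Let the weights $\alpha_T>0$ satisfy $\sum_{T\ni j}\alpha_T\le1/(2h)$ for every row $j$, and put $c(\mathcal W)=\sum_T\alpha_T\dim\mathcal W_T$. Suppose that, for every subspace $\mathcal W$, the singular values $\sigma$ of $\Pi_{\mathcal W}A$ satisfy

$$\sum\min(1,\sigma^2)\le c(\mathcal W).\tag{17}$$

Then $A=\sum_TU_T$, where $U_T$ vanishes outside the rows $T$ and $\|U_T\|^2\le72(h+1)\alpha_T$.

**Proof.** *Step 1: removing the minimum.* Put $g(\mathcal W)=\|\Pi_{\mathcal W}A\|_F^2$. Order the rows so that every $T$ is an interval. We show, by induction on $k\le h$, that

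$$g(\mathcal W)\le(k+1)\,c(\mathcal W)\tag{18}$$

whenever $\mathcal W$ is supported on an interval of at most $2^k$ rows.

For $k=0$ we have $c(\mathcal W)<1$, and (18) follows from (17). In particular, the rows of $A$ that lie in no $T$ are zero.

For $k\ge1$, let $\mathcal W'\subseteq\mathcal W$ be spanned by the left singular vectors of $\Pi_{\mathcal W}A$ with $\sigma\ge1$, and let $r=\dim\mathcal W'$. By (17),

$$g(\mathcal W)\le g(\mathcal W')+c(\mathcal W)-r.$$

Split the interval into two intervals of at most $2^{k-1}$ rows, and let $\mathcal W^1,\mathcal W^2$ be the coordinate projections of $\mathcal W'$ on them. Since $\mathcal W'\subseteq\mathcal W^1\oplus\mathcal W^2$, we have $g(\mathcal W')\le g(\mathcal W^1)+g(\mathcal W^2)$.

If $T$ meets at most one of the two intervals, then $\dim\mathcal W^1_T+\dim\mathcal W^2_T=\dim\mathcal W'_T$. If it meets both, this sum is at most $\dim\mathcal W'_T+r$, and $T$ contains the last row of the first interval. Hence

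$$c(\mathcal W^1)+c(\mathcal W^2)\le c(\mathcal W)+\frac r{2h}.$$

The induction hypothesis now gives

$$g(\mathcal W)\le k\Big(c(\mathcal W)+\frac r{2h}\Big)+c(\mathcal W)-r\le(k+1)\,c(\mathcal W).$$

Thus $g\le(h+1)c$ on all subspaces.

*Step 2: duality.* The matrices that have a decomposition of the required kind form a compact convex set. The nuclear norm is dual to the operator norm, so it is enough to show that, for every matrix $Z$,

$$|\operatorname{tr}Z^*A|\le6\sqrt{2(h+1)}\sum_T\sqrt{\alpha_T}\,\|Z_T\|_*,\tag{19}$$

where $Z_T$ consists of the rows $T$ of $Z$. We may assume that $Z$ vanishes on the rows that lie in no $T$.

For $t>0$, define an orthogonal projection $\Pi_T(t)$ as follows. On the coordinates $T$, it projects onto the left singular vectors of $Z_T$ whose singular values exceed $t\sqrt{\alpha_T}$. On the other coordinates it is the identity. Obtain $Z(t)$ by applying all these projections to $Z$, taking larger sets first. Then $Z(t)=Z$ for small $t$, and $Z(t)=0$ for large $t$. With $\sigma$ ranging over the singular values of $Z_T$, put

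$$a(t)=\sum_T\sum_{\sigma>t\sqrt{\alpha_T}}\alpha_T,\qquad\beta(t)=\sum_T\sum_{\sigma\le t\sqrt{\alpha_T}}\sigma^2.$$

Every projection applied after $\Pi_T(t)$ belongs to a set that is contained in $T$ or disjoint from it. Such a projection cannot increase the rank of the rows $T$. So the column space of $Z(t)$ has $c\le a(t)$.

For any orthogonal projection $\Pi$ and matrix $Z'$, Pythagoras' theorem gives $\|Z-\Pi Z'\|_F^2\le\|Z-\Pi Z\|_F^2+\|Z-Z'\|_F^2$. By induction, $\|Z-Z(t)\|_F^2\le\beta(t)$.

Now $Z$ is the finite sum of the matrices $\Delta_t=Z(t)-Z(2t)$ over $t\in2^{\mathbb Z}$. The column space $\mathcal W$ of $\Delta_t$ has $c(\mathcal W)\le2a(t)$, and $\|\Delta_t\|_F\le2\sqrt{\beta(2t)}$. By Step 1,

$$|\operatorname{tr}\Delta_t^*A|\le\|\Delta_t\|_F\sqrt{g(\mathcal W)}\le2\sqrt{2(h+1)\,a(t)\beta(2t)}\le\sqrt{2(h+1)}\Big(2t\,a(t)+\frac{\beta(2t)}{2t}\Big).$$

Sum over $t$. A singular value $\sigma$ of $Z_T$ contributes at most $4\sigma\sqrt{\alpha_T}$ to $\sum_t2t\,a(t)$, and at most $2\sigma\sqrt{\alpha_T}$ to $\sum_t\beta(2t)/(2t)$. This proves (19). □
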